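# Robust Prices and Reserve Prices: Minimax Regret under Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers $k$ units to $n$ buyers whose values are independent draws from an unknown distribution on $[0,1]$. She knows that it is an $\varepsilon$-contamination of a model distribution, and she minimizes maximal regret over dominant-strategy mechanisms. Earlier solutions concern one buyer with small $\varepsilon$, or the prior-free case $\varepsilon=1$.

We solve the problem for all $k\le n$ and all $\varepsilon\in(0,1)$ when the model has a smooth positive density that is monotone above the monopoly price, and a profit function with negative second derivative. A Vickrey auction with an explicit, possibly random, reserve is optimal. For one buyer we remove every assumption on the model distribution, for both regret and interim regret. For any number of buyers and a smooth regular model, we find the exact first-order term of minimax interim regret as $\varepsilon\to0$.

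**Keywords:** Monopoly, Auctions, Regret, Contamination

**JEL Classification:** C72, D44, D82

## 1 Introduction

### 1.1 Motivation

This paper studies a seller who has a model of demand and trusts it only in part. With probability $1-\varepsilon$ a buyer's value comes from the model distribution $F_0$. Otherwise it comes from a distribution about which she knows nothing. Her regret is the revenue she forgoes by not knowing the values. Her interim regret is the revenue she forgoes by not knowing their distribution.

Bergemann & Schlag (2005) pose this problem for one buyer and solve it for $\varepsilon=1$. They also solve it for sufficiently small $\varepsilon$ when $F_0$ is a point mass or has a suitably concave profit function. In the concave case, regret calls for a higher deterministic price if the monopoly price $p_0$ is below $1/2$, and for a random discount if it is above $1/2$. Their analysis does not cover intermediate uncertainty, general model distributions or competing buyers. We obtain three results in these directions, with values in $[0,1]$ throughout.

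The main result, Proposition 1, gives the minimax regret mechanism for every $\varepsilon\in(0,1)$, every number $n$ of buyers and every supply $k\le n$. It assumes a regularity condition, implied by a smooth positive density and a profit function with negative second derivative. When $k<n$ it also assumes a shape condition, for which monotonicity of the density above $p_0$ suffices. The optimal mechanism is a Vickrey auction whose reserve distribution is determined by one scalar condition. For small $\varepsilon$, the comparison of $p_0$ with $1/2$ is replaced by the sign of a weighted average of the curvature of demand (Proposition 2).

Second, for one buyer we allow an arbitrary $F_0$, with atoms, gaps or several profit peaks, and any $\varepsilon\in(0,1]$. Proposition 3 expresses minimax regret and minimax interim regret as maxima of concave functions of one variable, and constructs optimal price lotteries.

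Third, for a smooth regular model and any $k\le n$, Proposition 4 shows that minimax interim regret equals

$$\frac{\varepsilon\, n\,p_0}{2}\,\Pr\big(\mathrm{Bin}(n-1,\,1-F_0(p_0))<k\big)+o(\varepsilon).$$

For one buyer the coefficient is $p_0/2$. This determines the first-order behavior of interim regret, which Bergemann & Schlag (2005) leave open after their Proposition 7.

Section 2 sets up the model, and Section 3 proves the main result. Section 4 specializes it to small and large uncertainty. Section 5 treats arbitrary model distributions, Section 6 treats interim regret with many buyers, and Section 7 concludes.

### 1.2 Related Literature

The prior-free pricing solution is published in Bergemann & Schlag (2008). Bergemann & Schlag (2011) study one buyer with Prohorov neighborhoods, which we do not consider. We take two ideas from the 2005 paper. One is to insert an equal-revenue segment into the model demand. The other is to reduce one-buyer interim regret to contamination by point masses.

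The closest results with competition concern $\varepsilon=1$. Anunrojwong, Balseiro & Besbes (2025) show that a second-price auction with a random reserve minimizes maximal regret against i.i.d. values. Anunrojwong, Balseiro & Besbes (2026) add a positive lower bound on values, and Anunrojwong (2027) allows several units. The differential equation for our reserve, and the pointwise optimization of nature's payoff on the range of the reserve, follow this work.

With $\varepsilon<1$ a new difficulty appears. The reserve may stop short of the highest value. Above it, nature cannot optimize demand point by point, because the model's mass cannot be removed, and its objective need not be concave. Lemma 3 and the proof of Proposition 1 resolve this difficulty. Anunrojwong, Balseiro & Besbes (2025) also identify interim regret with i.i.d. buyers as an open problem. Proposition 4 solves a local version of it, not the case $\varepsilon=1$.

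The compromise between a prior and a worst case goes back to Hodges & Lehmann (1952). Bose, Ozdenoren & Pape (2006), Auster (2018) and Li, Lu & Ye (2019) study mechanisms under imprecise priors with maximin payoffs. Guo, Jordan & Zampetakis (2021) give revenue approximation guarantees under corrupted distributions. Our revenue bounds use the methods of Myerson (1981) and Bulow & Roberts (1989).

## 2 Model

### 2.1 Regret

The seller has $k$ identical units and no costs. There are $n\ge k\ge1$ risk-neutral buyers with unit demand. Their values are i.i.d. from a distribution $F$ on $[0,1]$, which we identify with its demand function $D(v)=F([v,1])$.

A mechanism $M$ is a measurable, possibly randomized, direct mechanism that is dominant-strategy incentive compatible and ex post individually rational. By the payment formula of Myerson (1981), setting the utility of value zero to zero weakly raises revenue at every profile. We may therefore assume that total payments lie in $[0,k]$. Let $\pi(M,D)$ be expected revenue, and let $\pi^*(D)=\sup_M\pi(M,D)$.

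Supply enters through the functions

$$w(x)=\mathbb E\min\{\mathrm{Bin}(n,x),k\},\qquad g(x)=w'(x)=n\Pr(\mathrm{Bin}(n-1,x)<k),\qquad h(x)=xg(x).$$

If $k=n$, then $g\equiv n$. Otherwise $g/n$ is the survival function of the $\mathrm{Beta}(k,n-k)$ distribution. That distribution has a log-concave density, and hence a log-concave survival function (Bagnoli & Bergstrom 2005). In both cases $g$ is positive, nonincreasing and log-concave on $[0,1)$. Consequently

$$\eta(x)=-xg'(x)/g(x)$$

is nonnegative and nondecreasing. Since $h'=g(1-\eta)$, the function $h$ is single-peaked.

The expected sum of the $k$ highest values is $\int_0^1w(D(v))\,dv$. *Regret* and *interim regret* are

$$r(M,D)=\int_0^1w(D(v))\,dv-\pi(M,D),\qquad R(M,D)=\pi^*(D)-\pi(M,D).$$

The Vickrey auction with reserve $p$ serves the highest bidders who bid at least $p$, up to $k$ of them. Each winner pays the larger of $p$ and the $(k+1)$st highest bid. When $k=n$ it is the posted price $p$. We denote this auction by $p$, and write $\Phi$ for the auction whose reserve has distribution function $\Phi$.

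For a demand $D$, define the inverse demand $P(q)=\max\{v:D(v)\ge q\}$ and the revenue curve $J(q)=qP(q)$. Let $\hat J$ be the least nondecreasing concave majorant of $J$. The following lemma is standard. We include a proof because $F$ may have atoms.

**Lemma 1 (Revenue)** *For every $D$ and every $p\in[0,1]$,*

$$\pi(p,D)=p\,w(D(p))+\int_p^1(w-h)(D(v))\,dv,\tag{1}$$

$$R(p,D)\le\int_0^{D(p)}(\hat J-J)\,|g'|\,dq+g(D(p))\Big(\max_u uD(u)-pD(p)\Big).\tag{2}$$

**Proof.** Revenue is $p$ times the number of sales, plus $k$ times the excess, if any, of the $(k+1)$st value over $p$. As $(w-h)(x)=k\Pr(\mathrm{Bin}(n,x)>k)$, this gives (1). Put $x=D(p)$. Using $(w-h)'(q)=q|g'(q)|$ and Fubini's theorem, (1) becomes

$$\pi(p,D)=\int_0^xJ|g'|\,dq+g(x)\,px.$$

Now take any mechanism, and write $v_i=P(q_i)$ with independent uniform $q_i$. Buyer $i$'s interim allocation $X_i$ is nondecreasing, and his interim payment is at most $vX_i(v)-\int_0^vX_i$. The function $X_i$ is an average of indicators of upper intervals $A$. The indicator of a nonempty $A$ contributes the expected payment

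$$(\inf A)\,F(A)\le\hat J(F(A))=\mathbb E\big[\hat J'(q_i)\mathbf 1_A(v_i)\big].$$

Revenue is thus at most $\sum_i\mathbb E[\hat J'(q_i)X_i(v_i)]$. Since $\hat J'$ is nonnegative and nonincreasing, this is bounded by serving the $k$ smallest $q_i$. Hence

$$\pi^*(D)\le\int_0^1\hat J'g\,dq\le\int_0^x\hat J|g'|\,dq+g(x)\hat J(1).$$

Finally, $\hat J(1)=\max_uuD(u)$. Subtracting gives (2). ■

### 2.2 Neighborhoods

The seller knows that $F=(1-\varepsilon)F_0+\varepsilon G$ for some distribution $G$ on $[0,1]$. Let $D_0$ be the model demand, and put $B=(1-\varepsilon)D_0$. The neighborhood $\mathcal N_\varepsilon$ consists of the demands $D=B+S$, where $S\ge0$ is nonincreasing and left-continuous with $S(0)=\varepsilon$. The two minimax values are

$$\bar r=\inf_M\sup_{D\in\mathcal N_\varepsilon}r(M,D),\qquad\bar R=\inf_M\sup_{D\in\mathcal N_\varepsilon}R(M,D).$$

Except in Section 5, we assume that $0<\varepsilon<1$ and that $F_0$ has a density $f_0$ which is positive and continuously differentiable on $(0,1]$. Put $f=(1-\varepsilon)f_0$, $\pi_0(p)=pD_0(p)$ and

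$$\varphi_s(v)=v-\frac{B(v)+s}{f(v)}.$$

This is the virtual value when contaminating mass $s$ lies above $v$. The function $\varphi_0$ does not depend on $\varepsilon$.

We call $F_0$ *regular* if $\varphi_0'>0$ wherever $\varphi_0\ge0$. We call it *$\varepsilon$-regular* if the same holds for every $\varphi_s$ with $s\in[0,\varepsilon]$. A regular model has a unique monopoly price $p_0\in(0,1)$. We write $q_0=D_0(p_0)$ and $\gamma=-\pi_0''(p_0)>0$.

There are two simple sufficient conditions.

- If $\pi_0''<0$ on $(0,1]$, then $F_0$ is $\varepsilon$-regular for every $\varepsilon$. Indeed, $\varphi_s'=2+yf_0'/f_0$ with $y=(B+s)/f$. This expression is positive at $y=0$ and at $y=v$, and $\varphi_s(v)\ge0$ means $y\le v$.
- A regular $F_0$ is $\varepsilon$-regular for small $\varepsilon$. Indeed, $\varphi_s\le\varphi_0$, and $\varphi_s'\to\varphi_0'$ uniformly on $[p_0,1]$.

## 3 Arbitrary Uncertainty

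Throughout this section $F_0$ is $\varepsilon$-regular.

### 3.1 Candidate Strategies

Nature can use the contamination to create high values, which earn large rents, or values that just miss the reserve. We index its candidate strategies by the mass $s\in[0,\varepsilon]$ placed at the value $1$.

The function $v(B(v)+s)$ has derivative $-f\varphi_s$. It therefore rises strictly up to a unique maximizer $c_s\in[p_0,1]$ and falls strictly afterwards. The point $c_s$ is continuous and nondecreasing in $s$. Define $\lambda_s$ and $a_s\in(0,c_s]$ by

$$\lambda_s=c_s(B(c_s)+s)=a_s(B(a_s)+\varepsilon).$$

Both are continuous and strictly increasing in $s$, and $a_s=c_s$ exactly when $s=\varepsilon$. We drop subscripts when $s$ is fixed. Nature's candidate is

$$D_s^*(v)=\begin{cases}B(v)+\varepsilon,&0\le v\le a,\\ \lambda/v,&a\le v\le c,\\ B(v)+s,&c\le v\le1.\end{cases}\tag{3}$$

For the seller, define

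$$\Psi_s(v)=\frac1{g(\lambda/v)}\int_a^v\frac{g(\lambda/u)}{u}\,du\quad(a\le v\le c),\qquad m_s=1-\Psi_s(c).\tag{4}$$

The denominator is positive because $\lambda/a=B(a)+\varepsilon<1$. Let $\Phi_s$ equal $0$ below $a$, $\Psi_s$ on $[a,c)$, and $1$ from $c$ on. Its jump at $c$ is $m_s$.

Nature's marginal gain from moving mass to the top will turn out to be

$$K(s)=\int_{c_s}^1h'(B(v)+s)\,dv-c_s\,m_s\,g(\lambda_s/c_s).\tag{5}$$

Call $s$ *balanced* if

$$K(s)\ge0\ \text{ when }s>0,\qquad\text{and}\qquad K(s)\le0\ \text{ when }s<\varepsilon.$$

A balanced $s$ exists. Take $s=0$ if $K(0)\le0$, take $s=\varepsilon$ if $K(\varepsilon)\ge0$, and otherwise take a zero of the continuous function $K$.

**Lemma 2 (Candidates)**

1. *For every $s$, we have $D_s^*\in\mathcal N_\varepsilon$.*
2. *Against $D_s^*$, every reserve in $[a,c]$ earns $\pi^*(D_s^*)$, and every reserve below $a$ earns strictly less.*
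3. *If $s$ is balanced, then $\Phi_s$ is a distribution function, and on $(a,c)$*

$$v\Phi_s'(v)=1-\Phi_s(v)\,\eta(\lambda/v)>0.\tag{6}$$

**Proof.** (1.) The function $D_s^*-B$ is continuous. It equals $\varepsilon$ on $[0,a]$ and $s$ on $[c,1]$. On $(a,c)$ we have $\lambda/v\ge B+s$, so its derivative there satisfies $f-\lambda/v^2\le f\varphi_s/v\le0$.

(2.) The revenue curve $J$ of $D_s^*$ is continuous and has slope $1$ on $(0,s)$. On $(s,\lambda/c)$ its slope is $\varphi_s(P(q))\in(0,1)$, which decreases in $q$. It equals $\lambda$ on $[\lambda/c,\lambda/a]$ and never exceeds $\lambda$. Hence $\hat J=J$ on $[0,\lambda/a]$, and both terms in (2) vanish for $p\in[a,c]$.

For $0<p<a$, the derivative of (1) in $p$ is $g(D_s^*(p))\,(pD_s^*(p))'$, which is positive.

(3.) Differentiating (4) gives the equality in (6). For $v\in[a,c]$ and $x=\lambda/v$, monotonicity of $\eta$ gives

$$\eta(x)\Psi_s(v)=\frac{\eta(x)}{g(x)}\int_x^{\lambda/a}\frac{g(y)}y\,dy\le\frac{1}{g(x)}\int_x^{\lambda/a}-g'(y)\,dy<1.$$

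This proves the inequality in (6).

It remains to show that $m\ge0$. If $m<0$, the last display at $v=c$ gives $\eta(\lambda/c)<1$. Then $h'>0$ on $[0,\lambda/c]$, and so $K(s)>0$. Balance forces $s=\varepsilon$. But then $a=c$ and $m=1$, a contradiction. ■

### 3.2 Saddle Point

Fix a balanced $s$, and put $d=B(c)$. Holding $c$ and $m$ fixed, define

$$T(z)=\int_c^1h(B(v)+z)\,dv-c\,m\,w(d+z),\qquad z\in[0,\varepsilon].$$

Note that $T'(s)=K(s)$. The next lemma reduces nature's problem to this polynomial.

**Lemma 3 (Saddle Point)** *If $s$ is balanced and maximizes $T$ on $[0,\varepsilon]$, then*

$$r(\Phi_s,D)\le r(\Phi_s,D_s^*)\le r(M,D_s^*)\qquad\text{for all }D\in\mathcal N_\varepsilon\text{ and all }M.\tag{7}$$

**Proof.** The second inequality follows from part 2 of Lemma 2. For the first, (1) gives

$$r(p,D)=\int_0^pw(D)\,dv-p\,w(D(p))+\int_p^1h(D)\,dv.\tag{8}$$

Averaging over $\Phi_s$ and using (6), we obtain

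$$\begin{aligned}r(\Phi_s,D)={}&\int_0^aw(D)\,dv+\int_a^c\Phi_s(v)\big[(\eta(\lambda/v)-1)\,w(D)+h(D)\big]dv\\&+\Big[\int_c^1h(D)\,dv-c\,m\,w(D(c))\Big].\end{aligned}$$

We show that $D_s^*$ maximizes each of the three terms. For the first, this follows from $D\le B+\varepsilon$. In the second, the bracket has derivative $g(y)[\eta(\lambda/v)-\eta(y)]$ with respect to $y=D(v)$. It is therefore maximal at $y=\lambda/v$.

For the third term, write $D=B+S$ and let $\hat x$ maximize $h$ on $[0,1]$. For $v\in[c,1]$, let $I_v$ be the closed interval with endpoints $S(v)$ and $\hat x-B(v)$. The first endpoint is nonincreasing in $v$ and the second is nondecreasing, so any two of these intervals meet. Hence they all share a point.

Let $z$ be the projection of that point onto $[S(1),S(c)]$. The projection moves the point toward each $S(v)$ without passing it, so $z$ also lies in every $I_v$. Thus $B(v)+z$ lies between $D(v)$ and $\hat x$, which gives $h(B(v)+z)\ge h(D(v))$. Also $w(d+z)\le w(D(c))$ and $m\ge0$. The third term is therefore at most $T(z)\le T(s)$, and $T(s)$ is its value at $D_s^*$. ■

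### 3.3 The Robust Policy

**Proposition 1 (Arbitrary Uncertainty)** *Let $1\le k\le n$ and $0<\varepsilon<1$. Let $F_0$ be $\varepsilon$-regular, and suppose that at least one of the following holds:*

- *(i) $f_0$ is nondecreasing on $[p_0,1]$, or nonincreasing on $[p_0,1]$;*
- *(ii) $k=1$ and $(1-\varepsilon)q_0\le1/2$;*
- *(iii) $k=n$.*

*Then there is exactly one balanced $s$, and for this $s$:*

1. *the Vickrey auction with reserve distribution $\Phi_s$ attains minimax regret among all mechanisms;*
2. *$D_s^*$ is a worst case demand, and (7) holds;*
3. *minimax regret is*

$$\bar r=\int_0^aw(B(v)+\varepsilon)\,dv-a\,w(\lambda/a)+\int_a^ch(\lambda/v)\,dv+\int_c^1h(B(v)+s)\,dv.$$

**Proof.** Let $s$ be any balanced point. We show that it maximizes $T$.

Suppose first that $c=1$. Then $s>0$, since $c_0=p_0<1$. Balance gives $K(s)=-m\,g(s)\ge0$. Hence $m=0$ and $T\equiv0$.

Now let $c<1$, so that $cf(c)=d+s$. It suffices to find a positive function $\omega$ such that

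$$(z-s)\left(\frac{T'(z)}{\omega(z)}-\frac{T'(s)}{\omega(s)}\right)\le0\qquad\text{for all }z\in[0,\varepsilon].\tag{9}$$

Balance then gives $T'\ge0$ on $[0,s)$ and $T'\le0$ on $(s,\varepsilon]$. We have

$$T'(z)=\int_c^1h'(B+z)\,dv-c\,m\,g(d+z).$$

Since $B'=-f$, integration by parts gives two expressions for the integral:

$$\frac{h(d+z)-h(z)}{f(1)}+\int_c^1\big[h(d+z)-h(B+z)\big]\Big(-\frac1f\Big)'dv,\tag{10}$$

$$\frac{h(d+z)-h(z)}{f(c)}+\int_c^1\big[h(B+z)-h(z)\big]\Big(\frac1f\Big)'dv.\tag{11}$$

All arguments of $g$ below are at most $d+\varepsilon<1$.

*Nondecreasing density.* Take $\omega(z)=g(d+z)$. For $0\le u\le d$,

$$\frac{h(d+z)-h(u+z)}{g(d+z)}=(d-u)-(u+z)\left(\frac{g(u+z)}{g(d+z)}-1\right).$$

The ratio on the right is at least $1$, and it is nondecreasing in $z$ by log-concavity. The whole expression is therefore nonincreasing in $z$. By (10), $T'/\omega$ is a nonnegative combination of such expressions, minus the constant $cm$. This gives (9).

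*Nonincreasing density.* Take $\omega(z)=g(z)$. The ratio $\rho_u(z)=g(u+z)/g(z)$ lies in $(0,1]$ and is nonincreasing in $z$. Hence

$$\frac{h(u+z)-h(z)}{g(z)}=u\,\rho_u(z)-z\,(1-\rho_u(z))$$

is nonincreasing in $z$. So is the integral in (11) after division by $g(z)$.

Using $cf(c)=d+s$, the remaining part of $T'/\omega$ equals

$$\frac1{f(c)}\Big[(1-m)(d+s)\,\rho_d(z)-s+(s-z)(1-\rho_d(z))\Big].$$

The first summand is nonincreasing because $m\le1$. The last is nonnegative for $z<s$, zero at $z=s$, and nonpositive for $z>s$. This gives (9).

*Condition (iii).* Here $T$ is linear, and $\omega=1$ works.

*Condition (ii).* We may assume $n\ge2$. Take $\omega(z)=g(d+z)$, and put $x=d+z$ and $y=B(v)+z$. Since $g(x)=n(1-x)^{n-1}$,

$$\frac{\partial}{\partial z}\,\frac{h'(y)}{g(x)}=\frac{(n-1)(1-y)^{n-3}}{(1-x)^n}\big[(x-y)(1-ny)-(1-x)\big].$$

Here $0\le x-y\le d\le1/2$ and $y\ge z$. If $ny\ge1$, the bracket is negative. Otherwise it is at most $\frac12(1-2z)-(1-d-z)=d-\frac12\le0$. So $T'/\omega$ is nonincreasing, which gives (9).

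Lemma 3 now proves statements 1 and 2. By Lemma 2, $\bar r=r(a,D_s^*)$, and (8) gives statement 3.

Finally, suppose that $s<s'$ are both balanced. Saddle points of a zero-sum game are interchangeable, so $\Phi_s$ is a best reply to $D_{s'}^*$. But $\Phi_s$ puts positive probability on reserves below $a_{s'}$, contrary to Lemma 2. ■

The solution has three regimes.

| Condition | Contamination | Reserve |
|---|---|---|
| $K(\varepsilon)\ge0$ | all at $1$ | deterministic, at $c_\varepsilon>p_0$ |
| $K(0)\le0$ | all on $[a_0,p_0]$ | random on $[a_0,p_0]$ |
| $K(0)>0>K(\varepsilon)$ | split between $[a_s,c_s]$ and $1$, where $K(s)=0$ | random on $[a_s,c_s]$, with $c_s>p_0$ |

For $n=1$, the first two regimes give the policies of Propositions 3 and 4 in Bergemann & Schlag (2005).

**Remark 1 (Examples)** Proposition 1 covers $F_0(v)=v^\alpha$ for every $\alpha>0$ and all $n$, $k$ and $\varepsilon$. The uniform model is always in the third regime. Indeed, when $c<1$, (11) gives $K(s)=c(1-m)g(\lambda/c)-h(s)/(1-\varepsilon)$. This is positive at $s=0$ and negative at $s=\varepsilon$. If instead $c_\varepsilon=1$, then $K(\varepsilon)=-g(\varepsilon)<0$.

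## 4 Small and Large Uncertainty

Near either end of the range of $\varepsilon$, conditions (i)–(iii) can largely be dropped. For a regular model, $a_0$ and $c_\varepsilon$ tend to the unique maximizer $p_0$ of $\pi_0$ as $\varepsilon\to0$. They satisfy $(1-\varepsilon)(\pi_0(p_0)-\pi_0(a_0))=\varepsilon a_0$ and $(1-\varepsilon)\pi_0'(c_\varepsilon)=-\varepsilon$. Taylor expansion gives

$$p_0-a_0\sim\sqrt{2p_0\varepsilon/\gamma},\qquad c_\varepsilon-p_0\sim\varepsilon/\gamma.\tag{12}$$

Define

$$\Delta=\int_{p_0}^1h(D_0(v))\Big(\frac1{f_0(v)}\Big)'dv.$$

Since $(1/f_0)'=D_0''/f_0^2$, this is a positively weighted integral of the curvature of demand above the monopoly price.

**Proposition 2 (Small Uncertainty)** *Let $F_0$ be regular and $\Delta\ne0$. For all sufficiently small $\varepsilon$, the conclusions of Proposition 1 hold without (i)–(iii). Moreover:*

1. *if $\Delta>0$, then $s=\varepsilon$ and the reserve is $p_0+\varepsilon/\gamma+o(\varepsilon)$;*
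2. *if $\Delta<0$, then $s=0$ and the reserve is random with mean $p_0-\varepsilon/\gamma+o(\varepsilon)$.*

**Proof.** Uniformly in $s$, we have $a_s,c_s\to p_0$ and $m_s\to1$. Hence $K(s)$ and $T'(z)$ converge, uniformly in $s$ and $z$, to

$$\int_{p_0}^1h'(D_0)\,dv-p_0\,g(q_0).$$

By the integration by parts in (11) and the identity $q_0=p_0f_0(p_0)$, this limit is $\Delta$. For small $\varepsilon$, the only balanced point is therefore the stated endpoint, and it maximizes the monotone function $T$. Lemma 3 applies.

Statement 1 now follows from (12). In statement 2, the density of the reserve on $(a_0,p_0)$ is $1/p_0+o(1)$ by (6), and the remaining mass is at $p_0$. The mean discount is thus $(1+o(1))(p_0-a_0)^2/(2p_0)$, and (12) completes the proof. ■

When $k=n$, the limit in the proof gives $\Delta=n(1-2p_0)$, which is the threshold of Bergemann & Schlag (2005). Competition changes the weights in $\Delta$. As long as $\Delta\neq0$, it does not change the speed $1/\gamma$ at which the expected reserve moves.

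**Remark 2 (Large Uncertainty)** Suppose that $\pi_0''<0$ on $(0,1]$. For $s\ge f(1)$ we have $c=1$, $\lambda=s$ and

$$K(s)=\int_s^{B(a)+\varepsilon}\frac{g(y)}y\,dy-g(s).$$

As $\varepsilon\to1$, we have $f(1)\to0$ and $K(f(1))\to\infty$, while $K(\varepsilon)<0$. For $\varepsilon$ near $1$ there is therefore a zero of $K$ with $c=1$. At this zero $m=0$ and $T\equiv0$, so (7) holds without (i)–(iii).

Setting $\varepsilon=1$ gives the equation $\int_s^1g(y)\,dy/y=g(s)$. For $k=n$ its solution is $1/e$. For $k=1$ it is the equation in Theorem 1 of Anunrojwong, Balseiro & Besbes (2025).

## 5 Arbitrary Model Distributions

In this section $n=k=1$, $0<\varepsilon\le1$, and $F_0$ is any distribution on $[0,1]$. The threshold decomposition in the proof of Lemma 1 shows that every mechanism is weakly dominated, at every value, by a random price $\Phi$. Under $\Phi$, a buyer with value $v$ pays $t(v)=\int_{[0,v]}p\,d\Phi(p)$.

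Let $\Pi=\max_ppB(p)$. For each criterion, define a constant $C$ and a benchmark $b$:

$$\begin{aligned}&\text{regret:}&&C=\int_0^1B(v)\,dv,&&b(v)=v;\\&\text{interim regret:}&&C=\Pi,&&b(v)=\frac1\varepsilon\Big(\max_{p\le v}p(B(p)+\varepsilon)-\Pi\Big)^+.\end{aligned}$$

The maxima exist because $B$ is upper semicontinuous. In both cases $b$ is nondecreasing and $b(0)=0$. It is also Lipschitz, because $B+\varepsilon$ is nonincreasing and at most $1$.

Both criteria are convex in the contamination $G$, so nature may restrict itself to point masses. The worst case loss of $\Phi$ is therefore

$$L(\Phi)=C-\int pB(p)\,d\Phi(p)+\varepsilon\sup_{v\in[0,1]}\,[b(v)-t(v)].\tag{13}$$

For $\lambda\ge\Pi$ and $v\in(0,1]$, define

$$S_\lambda(v)=\min\Big\{\varepsilon,\ \inf_{0<p\le v}\Big(\frac\lambda p-B(p)\Big)\Big\},\qquad W(\lambda)=\int_0^1S_\lambda\,db-\lambda.$$

Thus $B+S_\lambda$ is the largest demand in $\mathcal N_\varepsilon$ at which no price earns more than $\lambda$.

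The function $W$ is concave and continuous, and it tends to $-\infty$. Fix a maximizer $\lambda$ on $[\Pi,\infty)$. This maximizer is positive. Indeed, if $\Pi=0$, then $b(v)=v$ and $W(\lambda')=\lambda'\ln(\varepsilon/\lambda')>0=W(0)$ for $0<\lambda'<\varepsilon$.

Put $\psi(p)=\lambda/p-B(p)$ and $\psi(\infty)=\varepsilon$. Let $\tau_-(v)$ and $\tau_+(v)$ be the smallest and largest minimizers of $\psi$ on $(0,v]\cup\{\infty\}$. They exist by lower semicontinuity, and both are at least $\lambda$. Define two measures on prices by

$$\mu_\pm(A)=\int_{\{v:\ \tau_\pm(v)\in A\}}\frac{db(v)}{\tau_\pm(v)},\qquad A\subseteq(0,1].$$

**Proposition 3 (Arbitrary Model)** *Let $n=k=1$. For every $F_0$ on $[0,1]$, every $\varepsilon\in(0,1]$ and either criterion:*

1. *the minimax value is $C+\max_{\lambda\ge\Pi}W(\lambda)$;*
2. *if the chosen maximizer satisfies $\lambda>\Pi$, some convex combination of $\mu_-$ and $\mu_+$ has mass one, and it is an optimal price distribution;*
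3. *if $\lambda=\Pi$, then $\mu_+$ has mass at most one, and placing the remaining mass on any monopoly price of $F_0$ gives an optimal price distribution.*

**Proof.** We begin with the lower bound. The function $S_\lambda$ is nonincreasing and left-continuous, with values in $[0,\varepsilon]$. So there is a distribution $G$ with $\varepsilon G([v,1])=S_\lambda(v)$ for $v>0$. Bound the supremum in (13) from below by the average under $G$. For every $\Phi$ this gives

$$L(\Phi)\ge C+\int S_\lambda\,db-\int p\,(B(p)+S_\lambda(p))\,d\Phi(p)\ge C+W(\lambda).$$

Next we check the masses. As a function of $\lambda$, $S_\lambda(v)$ is a minimum of affine functions with slopes $1/p$, where $1/\infty=0$. By lower semicontinuity, minimizers at nearby values of $\lambda$ accumulate only at minimizers at $\lambda$. The right and left derivatives are therefore $1/\tau_+(v)$ and $1/\tau_-(v)$. In particular, $\tau_\pm$ are measurable.

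The slopes are bounded uniformly in $v$ near $\lambda$. By dominated convergence, the right and left derivatives of $W$ are $\mu_+((0,1])-1$ and $\mu_-((0,1])-1$. Optimality of $\lambda$ makes the first nonpositive, and makes the second nonnegative if $\lambda>\Pi$. So the stated distribution $\Phi$ exists.

For the upper bound, let $(\tau,\mu)$ be either of the two pairs, and put $\zeta=\int_{\{\tau=\infty\}}db$. Since $\tau(u)\le u$ whenever $\tau(u)$ is finite,

$$\int_{[0,v]}p\,d\mu(p)=\int_{\{\tau(u)\le v\}}db(u)\ge b(v)-\zeta.$$

In addition,

$$\int(\lambda-pB(p))\,d\mu(p)+\varepsilon\zeta=\int\psi(\tau(v))\,db(v)=\int S_\lambda\,db.$$

The resulting inequality and equality are preserved by convex combinations of the pairs $(\mu,\zeta)$. If $\lambda=\Pi$, they are also preserved by adding mass at a monopoly price, where $\lambda-pB(p)=0$. Hence they hold for $\Phi$. Substituting in (13) gives

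$$L(\Phi)\le C-\lambda+\int(\lambda-pB(p))\,d\Phi(p)+\varepsilon\zeta=C+W(\lambda).\qquad■$$

Under regret, and apart from ties, $\mu_\pm$ has a simple description. It has density $1/p$ where $\psi$ reaches new lows below $\varepsilon$. Each later stretch on which $\psi$ stays above its record low is replaced by an atom at the last record price.

**Remark 3 (Near Certainty)** Take interim regret, $F_0=\delta_{v_0}$ and $\varepsilon\le v_0$. Maximizing $W$ gives $\lambda=v_0e^{-\varepsilon}$ and $\bar R=(\varepsilon-1+e^{-\varepsilon})v_0/\varepsilon$. This agrees with Proposition 6 of Bergemann & Schlag (2005).

## 6 Interim Regret

We return to general $n$ and $k$, with a regular model and small $\varepsilon$. A seller who knew the contamination could adjust the reserve, and she could also pool bidders. We first show that pooling is worth only $o(\varepsilon)$.

**Lemma 4 (Ironing)** *Let $F_0$ be regular and fix $A>0$. Uniformly over $D\in\mathcal N_\varepsilon$,*

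$$\int_0^{q_0+A\sqrt\varepsilon}(\hat J-J)\,dq=o(\varepsilon).$$

**Proof.** Let $P_0$ and $J_0$ be the inverse demand and revenue curve of the model. Then $J_0'=\varphi_0\circ P_0$. So $J_0$ increases up to $q_0$ and decreases afterwards, and $J_0''<0$ on $[0,q_1]$ for some $q_1\in(q_0,1)$.

Extend $P_0$ slightly to the left of $0$ as a decreasing $C^2$ function. For $z\in[0,\varepsilon]$, put

$$J^z(q)=q\,P_0\Big(\frac{q-z}{1-\varepsilon}\Big).$$

As $\varepsilon\to0$, these functions converge to $J_0$ in $C^2[0,q_1]$, uniformly in $z$. They are therefore concave on $[0,q_1]$ for small $\varepsilon$. On this interval, for a constant $C_1$ depending only on $F_0$,

$$|J^z-J_0|\le C_1\varepsilon,\qquad0\le J^{z'}-J^z\le C_1(z'-z)\quad\text{for }z\le z'.$$

For $D=B+S$, put $\sigma(q)=q-B(P(q))$. Then $S(P(q)+)\le\sigma(q)\le S(P(q))$, with the convention $S(1+)=0$. It follows that $\sigma$ is nondecreasing with values in $[0,\varepsilon]$. By construction, $J(q)=J^{\sigma(q)}(q)$. Uniform continuity of $P_0$ then gives $J\to J_0$ on $[0,1]$, uniformly in $q$ and $D$.

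Fix $\delta\in(0,q_0)$. For $q\le q_0-\delta$, let $\ell$ be the tangent at $q$ to $J^z$, where $z=\sigma(q+\delta)$. On $[0,q+\delta]$ we have $J\le J^z\le\ell$. On $[q+\delta,1]$, the tangent to $J_0$ at $q$ exceeds $J_0$ by a positive margin, which is uniform in $q$ by compactness. For small $\varepsilon$, the line $\ell$ is therefore an increasing majorant of $J$ on $[0,1]$. Hence

$$\hat J(q)-J(q)\le C_1\big(\sigma(q+\delta)-\sigma(q)\big).$$

The integral of the right side over $[0,q_0-\delta]$ is at most $C_1\delta\varepsilon$.

For small $\varepsilon$, the function $J_0(\min\{q,q_0\})+C_1\varepsilon$ is also a nondecreasing concave majorant of $J$. Since $J_0'(q_0)=0$, it follows that $\hat J-J\le C_2\varepsilon$ on $[q_0-\delta,\,q_0+A\sqrt\varepsilon]$, with $C_2$ independent of $\delta$ and $D$.

The whole integral is thus at most $(C_1+C_2)\delta\varepsilon+O(\varepsilon^{3/2})$. As $\delta$ was arbitrary, the lemma follows. ■

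Let $\Gamma$ be the distribution function of the contamination in $D_0^*$, the candidate (3) with $s=0$. It is continuous and supported on $[a_0,p_0]$. With $\Pi=p_0B(p_0)$, it satisfies

$$\Pi-pB(p)=\varepsilon p\,(1-\Gamma(p)),\qquad a_0\le p\le p_0.\tag{14}$$

To first order, both players can use this distribution.

**Proposition 4 (Interim Regret with Small Uncertainty)** *Fix $1\le k\le n$ and a regular $F_0$. As $\varepsilon\to0$:*

1. *$\bar R=\frac12\,p_0\,g(q_0)\,\varepsilon+o(\varepsilon)$;*
2. *the Vickrey auction with reserve distribution $\Gamma$ attains this value up to $o(\varepsilon)$, and its expected reserve is $p_0-\frac23\sqrt{2p_0\varepsilon/\gamma}+o(\sqrt\varepsilon)$.*

**Proof.** *Upper bound.* By (12), $D(p)=q_0+O(\sqrt\varepsilon)$ uniformly over $p\in[a_0,p_0]$ and $D\in\mathcal N_\varepsilon$. Average (2) over $\Gamma$ and apply Lemma 4. This gives

$$\sup_{D\in\mathcal N_\varepsilon}R(\Gamma,D)\le(g(q_0)+o(1))\,L(\Gamma)+o(\varepsilon),$$

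where $L$ is the one-buyer interim loss (13).

The interim benchmark $b$ vanishes below $a_0$. It equals $v\Gamma(v)$ on $[a_0,p_0]$, and it never exceeds $(\lambda_\varepsilon-\Pi)/\varepsilon\le c_\varepsilon$. Thus $b\le c_\varepsilon\Gamma$, while $t\ge a_0\Gamma$. By (13) and (14),

$$L(\Gamma)\le\varepsilon\int p\,(1-\Gamma(p))\,d\Gamma(p)+\varepsilon(c_\varepsilon-a_0)\le\tfrac12\varepsilon p_0+o(\varepsilon).$$

*Lower bound.* Let nature draw $v$ from $\Gamma$ and choose the demand $\tilde D_v=B+\varepsilon\mathbf 1_{[0,v]}$. All contaminated buyers then share one draw from $\Gamma$. Under $D_0^*$ they receive independent draws from $\Gamma$.

The two value profiles can be coupled to agree unless at least two buyers are contaminated. This event has probability at most $n^2\varepsilon^2$. Since total payments lie in $[0,k]$, Lemma 2 gives, for every mechanism $M$,

$$\int\pi(M,\tilde D_v)\,d\Gamma(v)\le\pi(M,D_0^*)+kn^2\varepsilon^2\le\pi(p_0,D_0^*)+kn^2\varepsilon^2.$$

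A seller who knew $v$ could use it as the reserve. By (1),

$$\pi(v,\tilde D_v)-\pi(p_0,D_0^*)=v\big[w(B(v)+\varepsilon)-w(B(v))\big]-\int_v^{p_0}g(B(u))\,(uB(u))'\,du.$$

The derivative $(uB(u))'$ is nonnegative on $[v,p_0]$, and by (14) its integral is $\varepsilon v(1-\Gamma(v))$. The right side therefore equals $\varepsilon\,p_0\,g(q_0)\,\Gamma(v)+o(\varepsilon)$, uniformly in $v$. As $\int\Gamma\,d\Gamma=1/2$, we obtain

$$\sup_{D\in\mathcal N_\varepsilon}R(M,D)\ge\int R(M,\tilde D_v)\,d\Gamma(v)\ge\tfrac12\,p_0\,g(q_0)\,\varepsilon-o(\varepsilon),$$

with an error term that does not depend on $M$.

*Expected reserve.* By (12) and (14), $\Gamma(p_0-y(p_0-a_0))\to1-y^2$ uniformly for $y\in[0,1]$. The mean discount is therefore $\int_{a_0}^{p_0}\Gamma\,dp\sim\frac23(p_0-a_0)$. ■

**Remark 4 (The Model's Reserve)** If the seller keeps the reserve $p_0$, nature can place the contamination just below it. By (1), her maximal interim regret is then at least $p_0\,g(q_0)\,\varepsilon+o(\varepsilon)$. This is twice the minimax value to first order. Bergemann & Schlag (2005) find the same factor of two for one buyer and a point-mass model.

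## 7 Conclusion

Under the conditions of Proposition 1, a Vickrey auction minimizes maximal regret at every level of contamination. The seller's doubts about her model affect only the reserve. With one buyer, both regret problems can be solved without any condition on the model. With several buyers and a regular model, a random reserve also minimizes maximal interim regret to first order in $\varepsilon$.

Some cases remain open. When $k<n$, we have not solved the regret problem for irregular models, or for regular ones in which the balanced point fails to maximize $T$. We have not found exact interim regret for several buyers at a fixed $\varepsilon$. Finally, we have allowed contaminating values all the way down to zero. The results of Anunrojwong, Balseiro & Besbes (2026) for $\varepsilon=1$ suggest that a positive lower bound would bring pooling into the solution.
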